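# On the Price of Per-Step Policy Improvement in Linear SARSA

Claude

*Autonomous unpublished manuscript*

## Abstract

SARSA with linear function approximation approaches a bounded region. Zhang, Tachet des Combes and Laroche (2023) gave a rate that allows the policy improvement operator to have any Lipschitz constant $L_\pi$. Their proof needs learning rates that shrink with $L_\pi$ and with the size of the weights, although the evaluation of a fixed policy needs nothing of the kind. We show that this cost is real, and we determine it.

Let $\Lambda=L_\pi\|w_0\|$. We construct a zero-reward problem with $O(\log\Lambda)$ states on which every policy that SARSA can use mixes in $O(\log\Lambda)$ steps. Nevertheless, $\epsilon$-softmax SARSA needs $\Omega(\Lambda)$ steps to halve its error, for every nonincreasing learning rate schedule below a fixed constant. In the worst case, a step of size $\alpha$ is worth only $\min\{\alpha,1/(\alpha\Lambda^2)\}$. We prove an upper bound that matches this up to logarithmic factors and needs no projection.

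For $\epsilon$-greedy SARSA, both the time to reach the region and its radius can be exponential in the number of states, while all mixing times and all TD fixed points are at most linear in it.

## 1. Introduction

SARSA (Rummery and Niranjan, 1994) estimates action values from data generated by a policy that is itself computed from the estimate. The map from the estimate to the policy is the *policy improvement operator*. With linear function approximation the weights may oscillate forever (Gordon, 1996), so one asks how large the region of oscillation is and how quickly it is reached.

The early answers keep the policy fixed for an episode or longer (Gordon, 2001; Perkins and Precup, 2003). Melo et al. (2008) and Zou et al. (2019) let it change at every step, but need a small Lipschitz constant $L_\pi$. Zhang et al. (2023) obtain per-step improvement, an arbitrary $L_\pi$ and a rate together, when the rewards are small and the weights are projected onto a ball of radius $C_\Gamma$.

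Their theorem assumes that the learning rate schedule is started sufficiently late. In the proof, this forces $\alpha_0=O(1/(L_\pi C_\Gamma))$, so the weights need order $L_\pi C_\Gamma$ steps to cross the ball. This is a long time in the regime that motivates the theorem, where the policy is nearly greedy and the ball is large. One might expect it to be an artifact of the proof. With zero rewards, for example, the expected update of *every* policy contracts the same Euclidean norm toward the same point, at a rate unrelated to $L_\pi$.

In this paper we show that the delay is unavoidable. SARSA's weights record its last few actions, and a sensitive policy reads that record. An environment can detect this and steer the agent to states where it learns almost nothing. We obtain three results.

1. **A lower bound** on the time to reach the region, for the standard algorithm with the $\epsilon$-softmax policy (Theorem 4.1). One problem is hard for all schedules at once.
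2. **A matching upper bound** for every Lipschitz operator, with or without projection, and for rewards of any size (Theorem 4.2). Table 1 lists the consequences.
3. **An exponential gap between $\epsilon$-greedy and $\epsilon$-softmax SARSA** (Theorem 4.5). On a problem with $O(n)$ states and unit rewards, the limiting radius is $O(n)$ at every positive temperature and $\Omega(2^n)$ at temperature zero.

| Learning rate | Policy improved once per mixing time | Policy improved at every step |
|---|---|---|
| constant $\alpha$ | $\tilde O(1/\alpha)$ | $\tilde\Theta(1/\alpha+\alpha\Lambda^2)$ |
| order $t^{-a}$, $0<a<1$ | $\tilde O(1)$ | $\tilde\Theta(\Lambda^{2/(1+a)})$ |
| best schedule | $\tilde O(1)$ | $\tilde\Theta(\Lambda)$ |

*Table 1. Worst-case number of steps to reduce the error by a constant factor, where $\Lambda=L_\pi\|w_0\|$. The problems have zero rewards, and their mixing and conditioning parameters are $O(\log\Lambda)$. Tildes hide powers of $\log\Lambda$. See Proposition 4.3 and Corollary 4.4.*

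## 2. Background

We consider a finite Markov decision process with discount factor $\gamma\in(0,1)$, rewards $|r(s,a)|\le\rho$, and features $x(s,a)$ of Euclidean norm at most one. The feature matrix is $X$, and $x_t\doteq x(S_t,A_t)$. Linear SARSA is

$$
\begin{aligned}
A_{t+1}&\sim\pi_{w_t}(\cdot\mid S_{t+1}),\\
\delta_t&=r(S_t,A_t)+\gamma x_{t+1}^\top w_t-x_t^\top w_t,\\
w_{t+1}&=\Gamma(w_t+\alpha_t\delta_tx_t).
\end{aligned}
$$

Here $\Gamma$ projects onto the centered ball of radius $C_\Gamma\ge\|w_0\|$, and $C_\Gamma=\infty$ is allowed. Throughout, the learning rates are deterministic, positive and nonincreasing. The history $\mathcal F_t$ up to $(S_t,A_t)$ determines $w_t$.

The $\epsilon$-softmax operator with $\epsilon\in(0,1)$ and temperature $\iota>0$ is

$$
\pi_w(a\mid s)=\frac{\epsilon}{|\mathcal A|}+(1-\epsilon)\frac{\exp(x(s,a)^\top w/\iota)}{\sum_b\exp(x(s,b)^\top w/\iota)}.
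$$

By $\iota=0$ we mean the $\epsilon$-greedy operator, with ties broken uniformly. A *frozen* policy is $\pi_\theta$ for a fixed weight vector $\theta$. We measure the difficulty of a problem by the constants in two assumptions.

**Assumption 2.1 (Lipschitz continuity).** For all $s,w,w'$, the total variation distance between $\pi_w(\cdot\mid s)$ and $\pi_{w'}(\cdot\mid s)$ is at most $L_\pi\|w-w'\|$.

**Assumption 2.2 (Frozen policies excite the features).** There are an integer $\tau\ge1$ and $\lambda\in(0,1]$ with the following property. From any state-action pair and under any frozen policy, the feature $\tilde x_\tau$ observed $\tau$ steps later satisfies $\mathbb E[\tilde x_\tau\tilde x_\tau^\top]\succeq\lambda I$.

The $\epsilon$-softmax operator satisfies Assumption 2.1 with $L_\pi=1/\iota$.

Assumption 2.2 follows from the uniform ergodicity and full rank assumptions of Zhang et al. (2023). Let $D_\theta$ be the diagonal matrix of the stationary state-action distribution of $\pi_\theta$. Their contraction constant is

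$$
\eta\doteq(1-\gamma)\inf_\theta\lambda_{\min}(X^\top D_\theta X).
$$

One can take $\lambda=\eta/(2(1-\gamma))$ and let $\tau$ be a uniform mixing time to $\ell_1$ accuracy $\lambda$.

Conversely, starting the chain in stationarity shows that Assumption 2.2 implies $\eta\ge(1-\gamma)\lambda$. The TD fixed point $w^*_\theta$ of $\pi_\theta$ satisfies the standard bound $\|Xw^*_\theta\|_{D_\theta}\le\rho/(1-\gamma)$, and hence

$$
\|w^*_\theta\|\le\frac{\rho}{(1-\gamma)\sqrt\lambda}.\tag{1}
$$

For $\alpha_t=c_\alpha(t+t_0)^{-a}$ with $a<1$ and $t_0$ sufficiently large, the main theorem of Zhang et al. (2023) gives

$$
\mathbb E\|w_t-w_*\|\le\frac{6\sqrt2L_w(1+4C_\Gamma)}{\eta(1-L_w)}+O(t^{-a/2}\log t),\tag{2}
$$

provided that $L_w=O(L_\pi\rho)$ is below one and $C_\Gamma$ is finite and large enough. When $\rho=0$, we have $L_w=0$ and $w_*=0$, so the region is a single point.

Below, $c$ and $C$ denote positive constants that depend only on $\epsilon$ and $\gamma$.

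## 3. A Ladder That Traps Rapidly Changing Policies

Our examples have actions $a\in\{-1,+1\}$ and levels $j=1,\dots,n$. Put $\kappa_j\doteq2^{-j}$. We write the weight vector as $w=(y,z_1,\dots,z_n)$ in the basis $e_0,\dots,e_n$. A state is *blank* if both actions have zero feature and zero reward. The integers $M<N$ depend only on $\epsilon$ and are fixed in Lemma A.1.

**The ladder $\mathcal M_n$.** Time is divided into rounds. A round at level $j$ has four parts.

1. The agent starts at a blank *gate*, which it leaves with probability $1/2$ at each step.
2. It passes through two states. If $j=1$, the first is a *probe* with reward zero and feature $e_i$, where $i$ is uniform on $\{1,\dots,n\}$. If $j>1$, the first is blank. The second is always blank.
3. It performs $N$ trials. Each consists of a *choice* state with feature $ae_j$ for action $a$ and reward $-\rho$, then a *cue* state with feature $-\kappa_je_0$ and reward zero, then a blank state.
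4. Let $a_1,\dots,a_N$ be the actions taken at the choice states. If $|\sum_ia_i|\le M$, the round *passes* and the next level is $\min\{j+1,n\}$. Otherwise it *fails* and the next level is $\max\{j-1,1\}$.

Actions matter only at choice states. The state records the level, the position in the round and the running sum of the choices; a probe also records its index. We keep only reachable states, of which there are $O(n)$.

**The ladder $\mathcal M'_n$.** This is the same process with $\rho>0$ and two changes. A blank state is inserted between each choice and its cue, and cues have reward $-\rho$.

Under a frozen policy, the choices in a round are i.i.d. They are therefore rarely balanced, and the agent stays near level 1.

**Lemma 3.1 (Frozen policies).** *There is $C_0$, depending only on $\epsilon$, such that on both ladders and for every $\iota\ge0$, each frozen policy induces an ergodic chain with mixing time at most $C_0n$. Moreover, Assumption 2.2 holds with $\tau\le C_0n$ and $\lambda\ge1/(C_0n)$.*

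The proof is in Section A.2. The columns of $X$ are orthogonal and nonzero, and $c\le\|X\|\le C$. Replacing $(X,w,\alpha_t,C_\Gamma)$ by $(X/s,sw,s^2\alpha_t,sC_\Gamma)$ leaves the sequence of states and actions unchanged. The normalization $\|X\|=1$ of Zhang et al. (2023) therefore affects only constants.

We now turn to SARSA. We start it at a gate with $z=0$ and $\alpha_0\le1$. On $\mathcal M_n$ we take $y_0=B>0$, and on $\mathcal M'_n$ we take $y_0=0$.

Blank states cause no update, and a probe multiplies $z_i$ by $1-\alpha_t$. A choice $a$ at level $j$ causes

$$
z_j\leftarrow(1-\alpha_t)z_j-h_{j,t}\,a.\tag{3}
$$

The following table gives $h_{j,t}$, the update at a cue, and two auxiliary quantities.

| | $\mathcal M_n$ | $\mathcal M'_n$ |
|---|---|---|
| $h_{j,t}$ | $\alpha_t(\rho+\gamma\kappa_jy_t)$ | $\alpha_t\rho$ |
| cue | $y\leftarrow(1-\alpha_t\kappa_j^2)y$ | $y\leftarrow(1-\alpha_t\kappa_j^2)y+\alpha_t\kappa_j\rho$ |
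| $\beta_t$ | $\alpha_ty_t$ | $\alpha_t\rho$ |
| $\omega_{j,t}$ | $\kappa_j^2y_t/(\rho+\gamma\kappa_jy_t)$ | $\kappa_j^2$ |

Each update is a convex combination. On $\mathcal M_n$ this gives $0<y_t\le B$ and $|z_{j,t}|\le\rho+\kappa_jB$. On $\mathcal M'_n$ it gives $0\le y_t\le2^n\rho$ and $|z_{j,t}|\le\rho$. We assume $C_\Gamma\ge2B+\rho\sqrt n$ and $C_\Gamma\ge2^{n+1}\rho$ respectively, so the projection never acts.

On both ladders, $h_{j,t}$, $\beta_t$ and $\omega_{j,t}$ are positive and nonincreasing in $t$, and

$$
\omega_{j,t}h_{j,t}=\beta_t\kappa_j^2.\tag{4}
$$

The idea is as follows. Update (3) makes the action just taken less attractive. When $h_{j,t}\ge\iota$, this balances the choices, and the agent moves to a deeper level. On $\mathcal M_n$ with $\rho=0$, it keeps descending until $\alpha\kappa_jB\approx\iota$. At that depth, $y$ shrinks at the rate $\alpha\kappa_j^2\approx\iota^2/(\alpha B^2)$.

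The next lemma makes this precise. Let $J_k$ be the level of round $k\ge0$, and let $\nu_k$ be the time of its first choice. Let $\mathcal G_k$ be the history up to $S_{\nu_k}$, excluding $A_{\nu_k}$. With $C_2\doteq4+4N/M$, define

$$
U_k\doteq\beta_{\nu_k}\kappa_{J_k}^2,\qquad
W_k\doteq U_k+\frac4M\sum_{j=1}^n\omega_{j,\nu_k}|z_{j,\nu_k}|+C_2N\beta_{\nu_k}.
$$

**Lemma 3.2 (Changing policies).** *On either ladder and for every $\iota\ge0$, whenever $\alpha_{\nu_k}\le1/(2N^2)$,*

$$
\mathbb E[W_{k+1}\mid\mathcal G_k]\le W_k-\tfrac12U_k+C_2U_k\,\mathbb 1\{J_k=n\ \text{ or }\ h_{J_k,\nu_k}<\iota\}.
$$

The proof is in Section A.3.

## 4. Lower and Upper Bounds for Linear SARSA

For a frozen policy, progress is measured by $\sum_t\alpha_t$. For SARSA it is measured by the *effective time*

$$
\Phi_T(\ell,B,R)\doteq\sum_{t<T}\min\Big\{\alpha_t,\frac{\ell^2}{\alpha_tB^2}\Big\}\,\mathbb 1\{\alpha_tR\le\ell\}.
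$$

Here $\ell$ is the change in the weights needed to change the policy, $B$ is the size of the weights, and $R$ is the scale of the rewards. In particular, $\Phi_T(\infty,B,R)=\sum_{t<T}\alpha_t$ and $\Phi_T(0,B,R)=0$.

**Theorem 4.1 (Lower bound).** *Run $\epsilon$-softmax SARSA on $\mathcal M_n$ from $w_0=Be_0$, as in Section 3. For all $\iota\ge0$, all $\rho\ge0$ and all $T$,*

$$
\Pr\Big(\min_{t\le T}\|w_t\|<\frac B2\Big)\le C\Big(\alpha_0+\Phi_T(\iota,B,\rho)+4^{-n}\sum_{t<T}\alpha_t\Big).
$$

The proof is in Section B.1. The same effective time gives an upper bound on every problem.

**Theorem 4.2 (Upper bound).** *Let Assumptions 2.1 and 2.2 hold. Suppose that $\alpha_0\le\min\{(1-\gamma)/48,(3\tau)^{-1/2}\}$ and that $\alpha_{t+\tau}\ge\alpha_t/2$ for all $t$. Define*

$$
\ell\doteq\frac{\lambda}{4\tau^{3/2}L_\pi},\qquad
R^2\doteq\frac{320\,\tau\rho^2}{\lambda(1-\gamma)^2},\qquad
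B_T^2\doteq\min\Big\{C_\Gamma^2,\ 2\|w_0\|^2+\frac{5\rho^2}{1-\gamma}\sum_{t<T}\alpha_t\Big\}.
$$

*Then*

$$
\mathbb E\|w_T\|^2\le4R^2+3B_T^2\exp\Big(-\frac{(1-\gamma)\lambda}{256\,\tau}\,\Phi_T(\ell,B_T,R)\Big).
$$

The proof is in Section B.2. Neither the radius $R$ nor the conditions on the learning rates involve $L_\pi$ or $C_\Gamma$. Two variants need no continuity at all.

**Proposition 4.3.** *Drop Assumption 2.1. Theorem 4.2 holds with $\ell=\infty$ in each of the following cases.*

*(i) The policy is improved only every $\tau$ steps, that is, $A_{t+1}\sim\pi_{w_{\tau\lfloor t/\tau\rfloor}}(\cdot\mid S_{t+1})$, and $T$ is a multiple of $\tau$.*

*(ii) All action probabilities are at least $p_{\min}>0$, and $\lambda$ is replaced throughout by $p_{\min}^\tau\lambda$.*

To compare the bounds, fix $\epsilon$ and $\gamma$, let $\Lambda$ be large, and put $n\doteq\lceil\log_2\Lambda\rceil$. Consider all zero-reward problems that satisfy Assumption 2.2 with $\tau,1/\lambda\le C_0n$. Run them with the $\epsilon$-softmax operator, with $\|w_0\|=\Lambda\iota>0$ and $C_\Gamma\ge2\|w_0\|$. For a given schedule, let $T_*$ be the supremum over these problems of

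$$
\min\{T:\mathbb E\|w_T\|^2\le\|w_0\|^2/8\}.
$$

**Corollary 4.4.**

*(i) If $\alpha_t\equiv\alpha\le c/\sqrt n$, then $T_*=\tilde\Theta(1/\alpha+\alpha\Lambda^2)$.*

*(ii) If $\alpha_t=(t+t_0)^{-a}$ with fixed $a\in(0,1)$ and $t_0=n^{2/a}$, then $T_*=\tilde\Theta(\Lambda^{2/(1+a)})$.*

*(iii) Every schedule with $\alpha_0\le c$ has $T_*\ge c\Lambda$. The schedule $\alpha_t\equiv1/\Lambda$ has $T_*=\tilde O(\Lambda)$.*

Proposition 4.3 and Corollary 4.4 are proved in Section B.3.

At $\iota=0$, Theorem 4.1 shows that $\epsilon$-greedy SARSA with $\alpha_0\le c$ needs $\sum_t\alpha_t=\Omega(4^n)$ to halve its error, even with zero rewards. With nonzero rewards, the region itself can be exponentially large.

**Theorem 4.5 (The $\epsilon$-greedy region).** *Run $\epsilon$-greedy SARSA on $\mathcal M'_n$ from $w_0=0$, as in Section 3, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. Then*

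$$
\liminf_{t\to\infty}\|w_t\|\ge c\,2^n\rho\qquad\text{almost surely}.
$$

The proof is in Section B.4.

**Significance of the theorems.** On $\mathcal M_n$ with $\rho=0$, the bound (2) is in its most favorable case. We have $L_w=0$, and every action value function is represented exactly. The number of states, the mixing time and $1/\eta$ are all $O(\log\Lambda)$. With $C_\Gamma=2\|w_0\|$, Corollary 4.4 still rules out any guarantee of constant-factor progress within

$$
\operatorname{poly}(|\mathcal S|,\tau,1/\eta)\cdot(L_\pi C_\Gamma)^{1-\delta}
$$

steps, for any $\delta>0$. The learning rate of order $1/(L_\pi C_\Gamma)$ required by the proof of (2) is thus the best worst-case choice. Theorem 4.2 covers larger learning rates, and Theorem 4.1 shows that they are slower. By Proposition 4.3(i), the whole delay is caused by improving the policy at every step.

The delay does not depend on a large initialization. Without projection, we can move the initial value of $y$ into the rewards, as in Wiewiora (2003). Give choices the reward $-\gamma\kappa_jB$ and cues the reward $\kappa_jB$, and start from $w_0=0$. The iterates are those of the zero-reward ladder shifted by $-Be_0$, and $-Be_0$ represents the action values of every policy exactly. SARSA needs $\Omega(B/\iota)$ steps to get halfway there.

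Theorem 4.5 shows that $\epsilon$-greedy SARSA cannot be treated as the limit of large Lipschitz constants. On $\mathcal M'_n$, every TD fixed point has norm $O(\sqrt n\rho)$ by (1). For a schedule satisfying both theorems, Theorem 4.2 with $C_\Gamma=2^{n+1}\rho$ gives

$$
\limsup_t\mathbb E\|w_t\|^2\le Cn^2\rho^2\qquad\text{for every }\iota>0.
$$

At $\iota=0$, the norm of the weights instead stays above a constant fraction of $C_\Gamma$, however small $\rho$ is. Proposition 4.3(ii) shows that exponential dependence on $\tau$ is also the worst possible, for both the time and the radius.

**Limitations of the theorems.** The upper and lower bounds match only up to polynomial factors in $\tau$ and $1/\lambda$, with $\epsilon$ and $\gamma$ fixed. The constants in the ladder are large and have not been optimized. The hard problem grows with $\Lambda$, as it must by Proposition 4.3(ii). Our results concern the weights and say nothing about the return. Finally, the ball in Theorem 4.2 is centered at the origin, so it does not replace (2) when $L_\pi C_\Gamma$ is small.

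## 5. Related Work

**Comparison with Zhang et al. (2023).** This is the closest work, and we use its algorithm and its $\epsilon$-softmax operator. It proves an upper bound for projected iterates, small rewards and learning rates of order at most $1/(L_\pi C_\Gamma)$. It asks for a rate without projection, and for the behavior when neither $L_\pi$ nor the rewards are small. Theorem 4.2 gives a rate to a bounded region in both settings. Our main contribution is to show that the resulting dependence on $L_\pi$ is necessary. We know of no earlier lower bound of this kind.

Kim and Laber (2026) sharpen the bounds of Zou et al. (2019) for projected SARSA and study an implicit variant. Nanda and Chen (2025) analyze tabular $Q$-learning with time-varying policies. Meyn (2024) and Liu et al. (2025) show that unprojected linear $Q$-learning approaches a bounded set when the temperature is proportional to $\|w\|$ for large weights. That choice keeps the analogue of $\Lambda$ bounded. Our results quantify what SARSA loses at a fixed temperature.

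Gopalan and Thoppe (2022) describe $\epsilon$-greedy SARSA through convex combinations of the frozen expected updates, assuming that states are drawn from stationary distributions. Every such combination points inward outside the ball of radius $\rho/\eta$, which is $O(n\rho)$ on $\mathcal M'_n$. Theorem 4.5 shows that sampling along a trajectory can enlarge this radius exponentially.

Classical exponential lower bounds for undirected exploration use chains that a fixed random policy is slow to cross (Whitehead, 1991). On our ladders, every frozen policy reaches the informative states quickly, and only the switching is harmful. This resembles Parrondo's paradox (Harmer and Abbott, 1999). The alternation caused by (3) is the familiar effect of optimistic values (Sutton and Barto, 2018). Schaul et al. (2022) study rapid policy change empirically as a source of exploration.

The upper bound uses three known ideas. They are a pathwise potential for TD, in the spirit of Schapire and Warmuth (1996), the frozen auxiliary chain of Zou et al. (2019), and the exponential drift argument of Hajek (1982). The new step is Lemma B.2, which shows that SARSA must dissipate potential in order to depart from the frozen chain.

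## 6. Conclusion

Improving the policy at every step gives linear SARSA a worst-case delay of order $L_\pi\|w_0\|$. In the $\epsilon$-greedy case, both the delay and the radius can be exponential. We have not determined the exact powers of $\tau$ and $\lambda$ in these bounds. It also remains open which natural classes of features exclude the trap.

## References

- Gopalan, A. and Thoppe, G. (2022). Does DQN learn? arXiv:2205.13617.
- Gordon, G. J. (1996). Chattering in SARSA(λ). Technical report, Carnegie Mellon University.
- Gordon, G. J. (2001). Reinforcement learning with function approximation converges to a region. *NIPS 13*.
- Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* 14.
- Harmer, G. P. and Abbott, D. (1999). Losing strategies can win by Parrondo's paradox. *Nature* 402.
- Kim, H. and Laber, E. (2026). Implicit Q-learning and SARSA: Liberating policy control from step-size calibration. arXiv:2601.18907.
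- Liu, X., Xie, Z. and Zhang, S. (2025). Linear Q-learning does not diverge in $L^2$: Convergence rates to a bounded set. *ICML*.
- Melo, F. S., Meyn, S. P. and Ribeiro, M. I. (2008). An analysis of reinforcement learning with function approximation. *ICML*.
- Meyn, S. (2024). The projected Bellman equation in reinforcement learning. *IEEE Transactions on Automatic Control*.
- Nanda, P. and Chen, Z. (2025). A minimal-assumption analysis of Q-learning with time-varying policies. arXiv:2510.16132.
- Perkins, T. J. and Precup, D. (2003). A convergent form of approximate policy iteration. *NIPS 15*.
- Rummery, G. A. and Niranjan, M. (1994). On-line Q-learning using connectionist systems. Technical report, University of Cambridge.
- Schapire, R. E. and Warmuth, M. K. (1996). On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning* 22.
- Schaul, T., Barreto, A., Quan, J. and Ostrovski, G. (2022). The phenomenon of policy churn. *NeurIPS*.
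- Sutton, R. S. and Barto, A. G. (2018). *Reinforcement Learning: An Introduction*, second edition. MIT Press.
- Whitehead, S. D. (1991). A complexity analysis of cooperative mechanisms in reinforcement learning. *AAAI*.
- Wiewiora, E. (2003). Potential-based shaping and Q-value initialization are equivalent. *JAIR* 19.
- Zhang, S., Tachet des Combes, R. and Laroche, R. (2023). On the convergence of SARSA with linear function approximation. *ICML*. arXiv:2202.06828.
- Zou, S., Xu, T. and Liang, Y. (2019). Finite-sample analysis for SARSA with linear function approximation. *NeurIPS*.

## A. Proofs of Section 3

At a choice state of level $j$, the action values are $\pm z_j$. For $\iota>0$ the mean action is $(1-\epsilon)\tanh(z_j/\iota)$. With $\mu\doteq(1-\epsilon)\tanh1$, we therefore have, for every $\iota\ge0$,

$$
\operatorname{sgn}(z_j)\,\mathbb E[a]\ge\mu\qquad\text{whenever }|z_j|>\iota.\tag{5}
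$$

The lower bounds use only (5), the positivity of the action probabilities, and the fact that the policy at a state depends only on the action values there.

### A.1. One round

**Lemma A.1.** *There are positive integers $M<N$, depending only on $\mu$, with the following properties.*

*(i) If $a_1,\dots,a_N$ are i.i.d. signs with any bias, then $\Pr(|\sum_ia_i|\le M)\le1/8$.*

*(ii) Let $u_1$, $b_i\in[0,1/(2N^2)]$ and $c_i\in[1-1/N,1]$ be deterministic, and let $u_{i+1}=(1-b_i)u_i-c_ia_i$. Suppose that the random signs satisfy $\operatorname{sgn}(u_i)\mathbb E[a_i\mid a_1,\dots,a_{i-1}]\ge\mu$ whenever $|u_i|\ge2$. Then*

$$
\Pr\Big(\Big|\sum_{i=1}^Na_i\Big|>M\Big)\le\frac1{16}+\frac\Delta M,\qquad\text{where }\Delta\doteq|u_1|-\mathbb E|u_{N+1}|.
$$

*Proof.* Put

$$
\vartheta\doteq\mu/4,\qquad C_1\doteq\vartheta^{-1}\log(1+3/\vartheta^2),\qquad M\doteq\lceil32(C_1+1)\rceil.
$$

For this $M$, the probability in (i) tends to zero as $N\to\infty$, uniformly in the bias. This follows from Chebyshev's inequality when $|\mathbb Ea_1|\ge1/2$, and from the Berry–Esseen theorem otherwise. Fix $N\ge M/\vartheta$ large enough for (i).

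For (ii), suppose first that $|u_i|\ge2$. Then $(1-b_i)|u_i|\ge c_i$, so

$$
|u_{i+1}|\le|u_i|-c_ia_i\operatorname{sgn}(u_i).
$$

Since $c_i\ge1/2$ and $e^v\le1+v+v^2$ for $|v|\le1$,

$$
\mathbb E\big[e^{\vartheta|u_{i+1}|}\mid a_1,\dots,a_{i-1}\big]\le(1-\vartheta\mu/2+\vartheta^2)e^{\vartheta|u_i|}=(1-\vartheta^2)e^{\vartheta|u_i|}.
$$

If instead $|u_i|<2$, then $e^{\vartheta|u_{i+1}|}\le e^{3\vartheta}\le3$. Iterating the two bounds gives

$$
\mathbb Ee^{\vartheta|u_{N+1}|}\le e^{\vartheta(|u_1|-\vartheta N)}+3/\vartheta^2.
$$

By Jensen's inequality and $\vartheta N\ge M$,

$$
\mathbb E|u_{N+1}|\le(|u_1|-M)_++C_1,\qquad\text{so}\qquad\Delta\ge\min\{|u_1|,M\}-C_1.
$$

If $|u_1|>M$, the claimed bound is at least one, and there is nothing to prove. Otherwise $|u_i|\le2N$ for all $i$. We have

$$
\sum_ia_i=u_1-u_{N+1}-\sum_ib_iu_i+\sum_i(1-c_i)a_i,
$$

and each of the last two sums is at most one in absolute value. Hence

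$$
\mathbb E\Big|\sum_ia_i\Big|\le|u_1|+C_1+2\le\Delta+2C_1+2.
$$

Markov's inequality and the choice of $M$ complete the proof. ∎

### A.2. Proof of Lemma 3.1

Each action has probability at least $\epsilon/2$, every round can pass or fail, and gates have self-loops. The chain is therefore ergodic, and so is the chain of any limit of frozen policies.

Under a frozen policy, a full round passes with probability at most $1/8$ by Lemma A.1(i). Hence

$$
\mathbb E[2^{J_{k+1}}\mid J_k]\le\tfrac34\,2^{J_k}+1.
$$

Start from any state-action pair, possibly in the middle of a round. After any fixed number $k\ge3n+1$ of completed rounds, the level $J$ satisfies $\mathbb E2^J\le(3/4)^{3n}2^n+4\le5$. Thus $J\le3$ with probability at least $1/2$.

Every round has the same number $H\le4N+2$ of steps outside the gate. The durations of the rounds depend only on the waiting times at gates, so they are independent of the sequence of levels. Their means are at most $H+2$. By Markov's inequality, at least $3n+1$ rounds are complete at time $t_1\doteq2(3n+1)(H+2)$ with probability at least $1/2$. The level at time $t_1$ is therefore at most 3 with probability at least $1/4$.

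From such a state, the agent can finish its round and then fail at most three more, leaving each gate at once. So it reaches the gate of level 1 within $4(H+1)$ steps with probability at least $2^{-4}(7/8)^3$. It then waits there until time $t_2\doteq t_1+4(H+1)$ with probability at least $2^{-4(H+1)}$.

Consequently, from every start, the agent is at the gate of level 1 at time $t_2$ with probability at least some $c_0>0$ that depends only on $\epsilon$. By the Markov property, the same holds at every later time. This Doeblin condition gives a mixing time of $O(n)$.

Finally, take $\tau\doteq t_2+5$. A probe comes one step after the gate, and the first cue comes four or five steps after it. At time $\tau$, each probe therefore has probability at least $c_0/(2n)$, and a cue of level 1 has probability at least $c_0/2$. Hence $\mathbb E[\tilde x_\tau\tilde x_\tau^\top]\succeq\frac{c_0}{8n}I$. ∎

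### A.3. Proof of Lemma 3.2

Every choice state follows a blank state. Thus $w_t=w_{t-1}$ at a choice time $t$, and the choice is drawn using the current value of $z_j$. In particular, $W_k$ is $\mathcal G_k$-measurable. The updates of $y$ within a round do not depend on the actions, so $\mathcal G_k$ also determines $\alpha_t$, $\beta_t$ and $h_{j,t}$ at all $N$ choice times of round $k$.

Write $j=J_k$ and $h=h_{j,\nu_k}$. We always have $U_{k+1}\le4U_k$. Between $\nu_k$ and $\nu_{k+1}$, the value $|z_j|$ grows by at most $Nh$, and no other $|z_i|$ grows. By (4) and the monotonicity of $\omega$, the first two terms of $W_k$ together grow by at most

$$
(3+4N/M)U_k=(C_2-1)U_k.
$$

The third term never grows. We distinguish three cases.

*Case 1: $j=n$ or $h<\iota$.* The bound just proved is sufficient.

*Case 2: at the last choice of the round, $\beta_t<(1-1/N)\beta_{\nu_k}$.* The third term falls by at least $C_2\beta_{\nu_k}\ge C_2U_k$. Hence $W_{k+1}\le W_k-U_k$.

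*Case 3: neither of the above holds.* Let $u_i$ be $z_j/h$ just before the $i$-th choice, and let $u_{N+1}$ be its value after the last one. By (3), these follow the recursion of Lemma A.1(ii), with $b_i=\alpha_t$ and $c_i=h_{j,t}/h$ at the $i$-th choice time $t$. By (4) and monotonicity,

$$
1\ge c_i\ge\beta_t/\beta_{\nu_k}\ge1-1/N.
$$

If $|u_i|\ge2$, then $|z_j|\ge2h>\iota$, so (5) supplies the remaining hypothesis. Since $j<n$, the lemma gives

$$
\mathbb E[U_{k+1}\mid\mathcal G_k]\le U_k\Big(\frac14+4\Pr(\text{fail}\mid\mathcal G_k)\Big)\le\frac12U_k+\frac4MU_k\Delta.
$$

The expected change in the second term of $W_k$ is at most

$$
-\frac4M\omega_{j,\nu_k}h\Delta=-\frac4MU_k\Delta.
$$

The terms in $\Delta$ cancel, which proves the claim. ∎

## B. Proofs of Section 4

### B.1. Proof of Theorem 4.1

Taking $C\ge2N^2$, we may assume $\alpha_0\le1/(2N^2)$. Let $k_*$ be the first $k$ with $\nu_k\ge T$ or $y_{\nu_k}<B/2$. This is a bounded stopping time. Since $W_k\ge0$ and $W_0\le(1+C_2N)\alpha_0B$, Lemma 3.2 gives

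$$
\mathbb E\sum_{k<k_*}U_k\le C\alpha_0B+2C_2\,\mathbb E\sum_{k<k_*}U_k\,\mathbb 1\{J_k=n\text{ or }h_{J_k,\nu_k}<\iota\}.
$$

Fix $k<k_*$, and write $t=\nu_k$ and $j=J_k$. If $j=n$, then $U_k\le4^{-n}\alpha_tB$. If $h_{j,t}<\iota$, then both $\alpha_t\rho<\iota$ and $\gamma\alpha_t\kappa_jy_t<\iota$. In that case $B/2\le y_t\le B$ gives

$$
U_k=\alpha_ty_t\kappa_j^2\le\min\Big\{\alpha_tB,\frac{\iota^2}{\gamma^2\alpha_ty_t}\Big\}\le\frac{2B}{\gamma^2}\min\Big\{\alpha_t,\frac{\iota^2}{\alpha_tB^2}\Big\}.
$$

The times $\nu_k$ with $k<k_*$ are distinct and less than $T$. Therefore

$$
\mathbb E\sum_{k<k_*}U_k\le CB\Big(\alpha_0+\Phi_T(\iota,B,\rho)+4^{-n}\sum_{t<T}\alpha_t\Big).
$$

The coordinate $y$ is nonincreasing, and it falls by at most $NU_k$ in round $k$. If $\|w_t\|<B/2$ for some $t\le T$, then $y_{\nu_{k_*}}<B/2$, and hence $\sum_{k<k_*}U_k>B/(2N)$. Markov's inequality completes the proof. ∎

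### B.2. Proof of Theorem 4.2

Put $g\doteq1-\gamma$, $q_t\doteq x_t^\top w_t$ and $q'_t\doteq x_{t+1}^\top w_t$. Define

$$
E_t\doteq q_t^2+q_t'^2+\rho^2,\qquad
Q_t\doteq\sum_{k=t}^{t+\tau-1}E_k,\qquad
V_t\doteq\|w_t\|^2+\alpha_t(\|w_t\|^2-q_t^2).
$$

Then $\|w_t\|^2\le V_t\le2\|w_t\|^2$ and $|\delta_t|\le\sqrt{3E_t}$. Since $\Gamma$ is nonexpansive and fixes $w_t$, we also have $\|w_{t+1}-w_t\|\le\alpha_t|\delta_t|$.

**Lemma B.1.** *Along every trajectory, $V_{t+1}\le V_t-\frac g2\alpha_tE_t+\frac5g\alpha_t\rho^2$.*

*Proof.* We drop the subscript $t$. Since $\alpha_{t+1}\le\alpha$ and $q_{t+1}^2\le\|w_{t+1}\|^2$,

$$
V_{t+1}\le(1+\alpha)\|w_{t+1}\|^2-\alpha q_{t+1}^2.
$$

Moreover,

$$
\|w_{t+1}\|^2\le\|w\|^2+2\alpha\delta q+\alpha^2\delta^2,\qquad
q_{t+1}^2\ge q'^2-2\alpha|\delta||q'|.
$$

Combining these inequalities gives

$$
\frac{V_{t+1}-V_t}{\alpha}\le2\delta q+q^2-q'^2+2\alpha|\delta|(|q|+|q'|+|\delta|).
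$$

The last term is at most $12\alpha E\le gE/4$. The others sum to at most

$$
2\rho|q|+2\gamma qq'-q^2-q'^2\le2\rho|q|-gE+g\rho^2\le-\frac{3g}4E+\frac5g\rho^2,
$$

where we used $2\rho|q|\le gE/4+4\rho^2/g$. ∎

It follows that $\|w_t\|\le B_T$ for all $t\le T$. The theorem is trivial if $B_T=0$, so assume $B_T>0$. Summing the lemma over $\tau$ steps, and using $\alpha_{t+\tau}\ge\alpha_t/2$ and the definition of $R$, gives

$$
V_{t+\tau}\le V_t-\frac{g\alpha_t}4\Big(Q_t-\frac{\lambda R^2}{16}\Big).\tag{6}
$$

**Lemma B.2.** *If $0<m\le(\ell/\alpha_t)^2$, then*

$$
\mathbb E[\min\{Q_t,m\}\mid\mathcal F_t]\ge\frac\lambda8\min\{\|w_t\|^2,m\}.
$$

*Proof.* We condition on $\mathcal F_t$ and may assume $w_t\ne0$. By the Cauchy–Schwarz inequality, for $t\le k\le t+\tau$,

$$
\|w_k-w_t\|\le\alpha_t\sqrt{3\tau Q_t}\le\sqrt{Q_t}.\tag{7}
$$

Run a second chain from $(S_t,A_t)$ under the frozen policy $\pi_{w_t}$. While it agrees with SARSA's trajectory, give both the same next state and couple their actions maximally.

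Put $d\doteq\alpha_t\sqrt{3\tau m}$. For $t\le k<t+\tau$, consider the event that $\|w_k-w_t\|\le d$ and the first disagreement occurs at time $k+1$. It has probability at most $L_\pi d$. Let $G$ be the event that none of these $\tau$ events occurs. By the definition of $\ell$,

$$
\Pr(G^c)\le\tau L_\pi d\le\sqrt3\lambda/4\le\lambda/2.
$$

On $G$, either $Q_t>m$, or (7) shows that the two chains agree up to time $t+\tau$. In the second case,

$$
|\tilde x_\tau^\top w_t|\le|q'_{t+\tau-1}|+\|w_{t+\tau-1}-w_t\|\le2\sqrt{Q_t}.
$$

Let $\zeta\doteq(\tilde x_\tau^\top w_t)^2/\|w_t\|^2\in[0,1]$. In both cases,

$$
\min\{Q_t,m\}\ge\frac\zeta4\min\{\|w_t\|^2,m\}.\tag{8}
$$

Assumption 2.2 gives $\mathbb E[\zeta\mathbb 1_G]\ge\lambda-\lambda/2$, and the lemma follows. ∎

We now prove the theorem. Let $\tilde\alpha_t$ be the $t$-th summand of $\Phi_T(\ell,B_T,R)$. Call $t$ *active* if $0\le t\le T-\tau$, $t\equiv T\pmod\tau$ and $\alpha_tR\le\ell$. The active times, if there are any, form a progression with step $\tau$ that ends at $T-\tau$. Let $\sigma$ be the first active time with $\|w_\sigma\|<R$, and put $\sigma=\infty$ if there is none.

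*Before $\sigma$.* Suppose that $t$ is active and $\|w_t\|\ge R$. Apply (6) and Lemma B.2 with $m=(\ell/\alpha_t)^2\ge R^2$:

$$
\mathbb E[V_{t+\tau}\mid\mathcal F_t]\le V_t-\frac{g\lambda\alpha_t}{64}\min\{\|w_t\|^2,m\}\le\Big(1-\frac{g\lambda}{128}\tilde\alpha_t\Big)V_t.
$$

For $t-\tau<k\le t$ we have $\tilde\alpha_k\le2\tilde\alpha_t$. Hence $\Phi_T\le\tau+2\tau\sum_{t\text{ active}}\tilde\alpha_t$. Iterating over the active times now gives

$$
\mathbb E[V_T\mathbb 1\{\sigma=\infty\}]\le2B_T^2\exp\Big(-\frac{g\lambda}{128}\sum_{t\text{ active}}\tilde\alpha_t\Big)\le3B_T^2\exp\Big(-\frac{g\lambda}{256\tau}\Phi_T\Big).\tag{9}
$$

If $\rho=0$, then $\sigma=\infty$ and the proof is complete.

*After $\sigma$.* Now let $R>0$, and put $\psi_t\doteq\exp(V_t/R^2)$. For an active $t$, put

$$
v\doteq g\alpha_t/4,\qquad b\doteq v\lambda/32,\qquad\xi\doteq\min\{Q_t/R^2,1\}.
$$

Since $v\xi\le1/2$, inequality (6) gives

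$$
\psi_{t+\tau}\le\psi_te^{2b}e^{-v\xi}\le\psi_te^{2b}(1-\tfrac34v\xi).
$$

If $\|w_t\|\ge R$, Lemma B.2 with $m=R^2$ gives $\mathbb E[\xi\mid\mathcal F_t]\ge\lambda/8$, and so $\mathbb E[\psi_{t+\tau}\mid\mathcal F_t]\le e^{-b}\psi_t$. Otherwise $\psi_t\le e^2$ and $\psi_{t+\tau}\le e^{2b}\psi_t$. In both cases,

$$
\mathbb E[\psi_{t+\tau}\mid\mathcal F_t]\le e^{-b}\psi_t+e^2(e^{2b}-e^{-b})\le e^{-b}\psi_t+4e^2(1-e^{-b}).
$$

On $\{\sigma<\infty\}$ we have $\psi_\sigma\le e^2$, so induction gives $\mathbb E[\psi_T\mid\mathcal F_\sigma]\le4e^2$. By Jensen's inequality,

$$
\mathbb E[V_T\mid\mathcal F_\sigma]\le R^2\log(4e^2)\le4R^2.
$$

Adding (9) completes the proof. ∎

### B.3. Proofs of Proposition 4.3 and Corollary 4.4

*Proposition 4.3.* Assumption 2.1 was used only in Lemma B.2. It is enough to prove that lemma for every $m\in(0,\infty]$ at the active times.

In case (i), SARSA follows $\pi_{w_t}$ throughout each block, so the two chains never disagree.

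In case (ii), define $\zeta$ using SARSA's own feature $x_{t+\tau}$. Then (8) holds on every trajectory. Each path of length $\tau$ has at least $p_{\min}^\tau$ times its probability under $\pi_{w_t}$. Hence $\mathbb E[\zeta\mid\mathcal F_t]\ge p_{\min}^\tau\lambda$. ∎

*Corollary 4.4.* Write $B=\|w_0\|$ and

$$
F_T\doteq\Phi_T(\iota,B,0)=\sum_{t<T}\min\Big\{\alpha_t,\frac1{\alpha_t\Lambda^2}\Big\}.
$$

By Lemma 3.1, the ladder $\mathcal M_n$ with $\rho=0$ belongs to the class. Since $4^{-n}\le\Lambda^{-2}$ and $\alpha_t\le1$, the last term in Theorem 4.1 is at most $F_T$. If $\alpha_0\le c$ and $F_T\le c$, then $\|w_T\|\ge B/2$ with probability greater than $1/2$. In that case $\mathbb E\|w_T\|^2>B^2/8$.

Conversely, every problem in the class has $R=0$, $B_T^2\le2B^2$, $\ell\ge c\iota n^{-5/2}$ and $\lambda/\tau\ge cn^{-2}$. The schedules in (i) and (ii) satisfy the conditions of Theorem 4.2 for large $\Lambda$, so

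$$
\mathbb E\|w_T\|^2\le6B^2\exp(-cn^{-7}F_T).
$$

For these schedules, $T_*$ therefore lies between the times at which $F_T$ reaches $c$ and $Cn^7$.

In (i), $F_T=T\min\{\alpha,1/(\alpha\Lambda^2)\}$, which gives the claim.

In (ii), $F_T$ has order $T^{1+a}/\Lambda^2$ for $t_0\le T\le\Lambda^{1/a}-t_0$. Both times lie in this range for large $\Lambda$, because $2/(1+a)<1/a$.

For (iii), each summand of $F_T$ is at most $1/\Lambda$, which gives the lower bound. The upper bound follows from (i). ∎

### B.4. Proof of Theorem 4.5

In this proof we write $y_k$ and $\beta_k$ for $y_{\nu_k}$ and $\beta_{\nu_k}$. Define

$$
Y\doteq\frac{2^n\rho}{8C_2},\qquad
Z_k\doteq y_k-\frac{4NY}{\rho}W_k-N\kappa_n\beta_k.
$$

The weights are bounded and $\nu_k\ge k$. Hence every change of $y$ during round $k$, and the increment $Z_{k+1}-Z_k$, is bounded by a deterministic multiple of $\alpha_k$. There is thus a deterministic $k_0$ such that, for $k\ge k_0$, Lemma 3.2 applies and $y_k\le Y$ implies $y\le2Y$ throughout round $k$.

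*The drift is positive below $Y$.* Let $k\ge k_0$ and $y_k\le Y$. Summing the $N$ cue updates gives

$$
y_{k+1}-y_k\ge N\kappa_n\beta_{k+1}-\frac{2NY}\rho U_k.
$$

Since $\iota=0$, Lemma 3.2 gives

$$
\mathbb E[W_{k+1}-W_k\mid\mathcal G_k]\le-\tfrac12U_k+C_2\kappa_n^2\beta_k.
$$

The terms in $U_k$ cancel in the drift of $Z_k$, leaving

$$
d_k\doteq\mathbb E[Z_{k+1}-Z_k\mid\mathcal G_k]\ge N\kappa_n\beta_k\Big(1-\frac{4C_2Y\kappa_n}\rho\Big)=\frac12N\kappa_n\beta_k.\tag{10}
$$

*The remaining terms converge.* The martingale part of $Z_k$ converges almost surely, because $\sum_k\alpha_k^2<\infty$.

At a choice we have $z_j\mathbb E[a]\ge0$, so (3) increases the conditional mean of $z_j^2$ by at most $\alpha_t^2\rho^2$. No other update increases $z_j^2$. Therefore

$$
z_{j,\nu_k}^2+N\rho^2\sum_{i\ge k}\alpha_i^2
$$

is a nonnegative supermartingale, and each $|z_{j,\nu_k}|$ converges almost surely. Since $\beta_k\to0$, so does $W_k$. We conclude that

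$$
y_k=\Xi_k+\sum_{i=k_0}^{k-1}d_i,\tag{11}
$$

where $\Xi_k$ converges almost surely.

*Conclusion.* By the law of large numbers, $\nu_k/k$ has a finite limit almost surely. Since $\alpha_t$ is nonincreasing and not summable, it follows that $\sum_k\beta_k=\infty$.

If $y_k\le Y$ held for all large $k$, then (10) and (11) would give $y_k\to\infty$, a contradiction. Hence $y_k>Y$ infinitely often.

Now take a large $k$ with $y_k\le Y$, and let $l<k$ be the last index with $y_l>Y$. By (10) and (11),

$$
y_k\ge y_{l+1}+\Xi_k-\Xi_{l+1}\ge Y-o(1),
$$

because $l\to\infty$ as $k\to\infty$. The changes of $y$ within a round also tend to zero. Thus $\liminf_t\|w_t\|\ge Y$ almost surely. ∎
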